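\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Cost of Decoding Exactly the Latest Common Version Among Many Versions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider the original multi-version coding problem, in which any $c\geq 2$ servers must return exactly the latest version that they have all received, out of $v$ independent versions.
  Replication has been regarded as optimal for large $v$, but it does not solve this problem: we show that every code has storage cost at least $v/(c+2\sqrt{c-1})$.
  For fixed $c$ and unrestricted message size, the optimal cost per version converges as $v\to\infty$.
  We prove that the limit is $(c-1)/c^2$ for codes that encode each version separately, and $1/(c+\Theta(\log c))$ for linear codes.
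  Coding across versions does not lower the limit when $c=2$, and lowers it for every $c\geq 3$.
\end{abstract}

\section{Introduction}
  Multi-version coding, introduced by Wang and Cadambe~\cite{WangC14a}, models a storage system in which updates do not arrive everywhere.
  A client writes $v$ independent versions of a message, of $B$ bits each, to $n$ servers.
  Each server receives an arbitrary subset of the versions, called its \emph{profile}, and does not know the profiles of the others.
  A reader contacts any $c$ servers and must recover the latest version common to their profiles, if there is one.
  The \emph{storage cost} is the largest number of bits held by a server, over all profiles, divided by $B$.
  Throughout, $n\geq c\geq 2$.

  Encoding every version with an $(n,c)$ MDS code costs $\frac{v}{c}$.
  Wang and Cadambe~\cite{WangC14a} improved on this for $v=2$ and $v=3$, and proved the lower bound $1-(1-\frac1c)^v$.
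  Khabbazian~\cite{Khab15} obtained the lower bound $\min(1,\frac{v}{c+1})$ by considering $c+1$ servers, and gave an algorithm of cost $\frac{vc-v+1}{c^2}$, which is well defined for $v\leq c+1$.
  Later work has concentrated on an \emph{extended} problem, in which the reader may also return a version later than the latest common one~\cite{WangC14b, WangC18}, and on its variants with correlated versions~\cite{AliC} or side information~\cite{AliCLT}.
  In the extended problem, encoding each version separately is close to optimal~\cite{WangC18}.

  Both lower bounds above tend to one as $v$ grows.
  From this, \cite{WangC14a} and~\cite{Khab15} concluded that \emph{replication}, where a server keeps only the latest version it has received, is nearly or exactly optimal for large $v$.
  Replication does solve the extended problem, but it does not solve the original one: two servers with profiles $\{1,2\}$ and $\{1,3\}$ have both discarded their only common version.
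  In fact, the counting argument of~\cite{Khab15} rules out cost one when it is given one more server.
  Take $n=4$, $c=2$, $v=6$, and send each version to a different pair of servers.
  The four servers together determine all six versions, so the cost is at least $\frac32$.
  This raises a question that does not seem to have been asked: what does the original problem cost when $v$ is much larger than $c$?

  We show that the cost grows linearly with $v$, and we study the rate of growth.
  Fix $n$ and $c$, and let $\alpha(v)$ be the infimum of the cost over a class of codes and over all message sizes.
  We call $\lim_{v\to\infty} v/\alpha(v)$ the \emph{efficiency} of the class.
  For comparison, MDS coding handles $c$ versions per unit of storage, and the algorithm of~\cite{Khab15}, applied to blocks of $c+1$ versions, handles $c+1$.
  Let $\Gamma_{\rm sep}$, $\Gamma_{\rm lin}$ and $\Gamma$ be the efficiencies of codes that encode versions separately, of linear codes, and of all codes.
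  We prove that these limits exist and that, for all $n\geq c\geq 2$,
  \begin{gather}
    \Gamma_{\rm sep}= c+\frac{c}{c-1}, \label{eq:sep}\\
    c+\frac{c}{c-1}\ln c\;\leq\; \Gamma_{\rm lin}\;\leq\; c+4\ln c, \label{eq:lin}\\
    \Gamma\leq c+2\sqrt{c-1}. \label{eq:all}
  \end{gather}
  The code that attains~\eqref{eq:sep} is linear, so for $c=2$ all three efficiencies equal $4$.
  For $c\geq3$ we have $\ln c>1$, so coding across versions beats every separate code once $v$ is large, although the versions are independent.
  The code behind~\eqref{eq:lin} uses coded caching~\cite{MAN14}, with the possible profiles of the other servers playing the role of users.
  It needs very long messages.

\section{Lower Bounds}
  We first fix notation.
  Let $[v]=\{1,\ldots,v\}$.
  The versions $W_1,\ldots,W_v$ are independent and uniform on a finite set of size $2^B$, and $W_S=(W_j)_{j\in S}$.
  Sizes and entropies are measured in units of $B$ bits.
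  Server $s$ with profile $S\subseteq[v]$ stores a function $X_s(S)$ of $W_S$.
  The cost is the least $t$ such that each $X_s(S)$ takes at most $2^{tB}$ values.
  As in~\cite{WangC18}, the reader knows the profiles of the servers it contacts, and decoding must succeed for all values of the versions.

  A code is \emph{separate} if $X_s(S)=(X_{s,j}(S))_{j\in S}$, where $X_{s,j}(S)$ is a function of $W_j$ alone.
  It is \emph{linear} if the versions are vectors over a finite field and each $X_s(S)$ is a linear function of $W_S$.
  In both cases the functions may depend arbitrarily on $s$ and $S$.

  Our bounds use random profiles with one planted common version, as in lower bounds for set disjointness~\cite{Razborov92, BJKS04}.
  Suppose that $R$ contains each element of a finite set independently with probability $p>0$, and that a real function $f$ satisfies $f(S)=0$ whenever $i\notin S$.
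  Conditioned on $i\in R$, the set $R$ is distributed as the unconditioned $R\cup\{i\}$.
  Hence
  \begin{equation}\label{eq:plant}
    \E f(R\cup\{i\})=\frac1p\,\E f(R).
  \end{equation}
  Below, an entropy or mutual information inside an expectation is computed for each fixed outcome of the random sets.

\begin{lemma}\label{lem:two}
  Let $P$ be a finite set, and let $V_j$, $j\in P$, be independent random variables with finite ranges.
  For each $S\subseteq P$, let $X(S)$ and $Y(S)$ be functions of $V_S$ with entropies at most $t_1$ and $t_2$, respectively.
  Suppose that $X(S)$ and $Y(T)$ together determine $V_i$ whenever $S\cap T=\{i\}$. Then
  \[
    \sum_{j\in P}H(V_j)\leq\left(\sqrt{t_1}+\sqrt{t_2}\right)^2 .
  \]
\end{lemma}
\begin{proof}
  Let $S\cap T=\{i\}$.
  Then $X(S)$ and $Y(T)$ are independent given $V_i$, so
  \begin{align}
    H(V_i)&=I(V_i;X(S),Y(T))\notag\\
          &=H(X(S),Y(T))-H(X(S)\mid V_i)-H(Y(T)\mid V_i)\notag\\
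          &\leq I(V_i;X(S))+I(V_i;Y(T)). \label{eq:split}
  \end{align}
  Let $R$ contain each element of $P$ independently with probability $p\in(0,1)$.
  Apply~\eqref{eq:split} to $S=R\cup\{i\}$ and $T=(P\setminus R)\cup\{i\}$.
  Both $I(V_i;X(\cdot))$ and $I(V_i;Y(\cdot))$ vanish on sets that do not contain $i$, so~\eqref{eq:plant} gives
  \[
    H(V_i)\leq \frac1p\,\E\, I(V_i;X(R))+\frac1{1-p}\,\E\, I(V_i;Y(P\setminus R)).
  \]
  Since the $V_i$ are independent, $\sum_i I(V_i;X)\leq I(V_P;X)\leq H(X)$ for every $X$.
  Summing over $i$ therefore gives $\sum_i H(V_i)\leq \frac{t_1}{p}+\frac{t_2}{1-p}$.
  The infimum of the right side over $p$ is $(\sqrt{t_1}+\sqrt{t_2})^2$.
\end{proof}

\begin{proposition}\label{prop:all}
  Every code has storage cost at least $\frac{v}{c+2\sqrt{c-1}}$.
\end{proposition}
\begin{proof}
  Let $t$ be the cost.
  If server $1$ has profile $S$, servers $2,\ldots,c$ have profile $T$, and $S\cap T=\{i\}$, then these servers determine $W_i$.
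  Apply Lemma~\ref{lem:two} with $P=[v]$, $V_j=W_j$, $X(S)=X_1(S)$ and $Y(T)=(X_2(T),\ldots,X_c(T))$.
  We get $v\leq(\sqrt t+\sqrt{(c-1)t})^2=(c+2\sqrt{c-1})\,t$.
\end{proof}

  In particular, for every $v$, MDS coding is within a factor $1+\frac{2\sqrt{c-1}}{c}\leq 2$ of optimal.
  For separate codes we can give all $c$ servers different profiles, which leads to a stronger bound when $c\geq3$.

\begin{proposition}\label{prop:sep}
  Every separate code has storage cost at least $\frac{c-1}{c^2}\,v$.
\end{proposition}
\begin{proof}
  Let $t$ be the cost.
  Put $f_{s,j}(S)=H(X_{s,j}(S))$ for $j\in S$, and $f_{s,j}(S)=0$ otherwise.
  By independence, $\sum_j f_{s,j}(S)=H(X_s(S))\leq t$.
  Suppose that servers $1,\ldots,c$ have profiles $S_1,\ldots,S_c$ with latest common version $i$.
  The parts stored for versions other than $i$ are jointly independent of $W_i$, so the parts $X_{s,i}(S_s)$ alone determine $W_i$.
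  Thus $\sum_s f_{s,i}(S_s)\geq1$.

  Now withhold each version from exactly one of these $c$ servers, chosen uniformly and independently, and let $R_1,\ldots,R_c$ be the resulting profiles.
  Each $R_s$ contains each version independently with probability $\frac{c-1}{c}$.
  The only version common to the profiles $R_s\cup\{i\}$ is $i$, so by~\eqref{eq:plant},
  \[
    1\leq\sum_{s=1}^c\E f_{s,i}(R_s\cup\{i\})=\frac{c}{c-1}\sum_{s=1}^c\E f_{s,i}(R_s).
  \]
  Summing over $i$ gives $v\leq\frac{c^2}{c-1}\,t$.
\end{proof}

\section{Multi-Version Coding Algorithms for Many Versions}
  We give two algorithms.
  The first is separate and asymptotically meets Proposition~\ref{prop:sep}.
  The second codes across versions.

  In both, each version is split into $k$ \emph{packets}, which are vectors over a finite field $\F$ with more than $\max(nk,v)$ elements.
  The same $(nk,k)$ Reed--Solomon code is applied to every version.
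  This produces coded packets $W_j^{s,\ell}$, for $s\in[n]$ and $\ell\in[k]$, any $k$ of which determine $W_j$.
  A packet has size $\frac1k$.
  The shares of a version defined below are finitely many rational numbers, and we take $k$ to be a common denominator.

\subsection{First Algorithm}
  A server keeps a smaller share of version $i$ when it has received many of the versions that follow~$i$.
  The second algorithm of~\cite{Khab15} treats version $1$ in this way.
  We do it for every version, over a sliding window with triangular (Fej\'er) weights.

\begin{proposition}\label{prop:first}
  There is a separate linear code with storage cost at most $\frac{c-1}{c^2}\,v+\frac{2\lceil\sqrt v\rceil}{c-1}$.
\end{proposition}
\begin{proof}
  Let $L=\lceil\sqrt v\rceil+1$.
  Put $\mu_d=(L-d)/\binom L2$ for $1\leq d<L$, and $\mu_d=0$ for $d\geq L$, so that $\sum_d\mu_d=1$.
  For $i\in S$, define the share
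  \[
    \sigma_i(S)=\frac2c-\frac1{c-1}\sum_{j\in S,\ j>i}\mu_{j-i}.
  \]
  It lies in $[0,1]$ because $c\geq2$.
  Server $s$ with profile $S$ stores $W_i^{s,\ell}$ for all $i\in S$ and $\ell\leq k\sigma_i(S)$.

  Suppose that $i$ is the latest version common to $c$ profiles.
  Each $j>i$ lies in at most $c-1$ of them, so their shares of version $i$ add up to at least $2-\sum_d\mu_d=1$.
  The reader thus obtains at least $k$ coded packets of $W_i$.

  To bound the cost, let $m=|S|$, and consider the $N=v+L-1$ intervals $J$ of $L$ consecutive integers that meet $[v]$.
  Put $m_J=|S\cap J|$.
  Each version lies in $L$ of the intervals, so $\sum_J m_J=Lm$.
  Two versions at distance $d<L$ lie together in $L-d$ of them.
  By the Cauchy--Schwarz inequality,
  \[
    \sum_{\substack{i,j\in S\\ i<j}}\mu_{j-i}
    =\frac{\sum_J m_J(m_J-1)}{L(L-1)}
    \geq\frac{L^2m^2/N-Lm}{L(L-1)}
    \geq\frac{m^2}{N}-\sqrt v .
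  \]
  Therefore
  \[
    \sum_{i\in S}\sigma_i(S)\leq\frac{2m}{c}-\frac{m^2}{(c-1)N}+\frac{\sqrt v}{c-1}
    \leq\frac{c-1}{c^2}\,N+\frac{\sqrt v}{c-1},
  \]
  where the last step maximizes over real $m$.
  The claim follows from $N=v+\lceil\sqrt v\rceil$ and $\frac{c-1}{c^2}\leq\frac1{c-1}$.
\end{proof}

  For $c=2$, Propositions~\ref{prop:all} and~\ref{prop:first} place the optimal cost over all codes between $\frac v4$ and $\frac v4+2\lceil\sqrt v\rceil$.
  In this case $\sum_i\sigma_i(S)$ is the weight of a directed cut in an acyclic digraph.
  Acyclic digraphs whose directed cuts contain only about a quarter of the edges were constructed in~\cite{ABGLS07}.

\subsection{Second Algorithm}
\begin{proposition}\label{prop:second}
  Let $\kappa=c+\frac{c}{c-1}\ln c$.
  For every $v\geq2$ there is a linear code, with a message size that depends on $n$, $c$ and $v$, whose storage cost is at most $\frac v\kappa+c\,v^{1-1/c}+1$.
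\end{proposition}

  The construction has two steps.
  First, we show how a server can deliver a packet of the latest common version while paying, up to $o(v)$, only for the largest number of its versions that another contacted server lacks.
  This number is close to $v$ only if some contacted server has received few versions, and such a server has room for a larger share of each of them.
  The second step balances these two effects.

  The first step uses a product of $c-1$ copies of the coded caching scheme of Maddah-Ali and Niesen~\cite{MAN14}.
  Related schemes, in which a user reads several caches, appear in multi-access coded caching~\cite{KMR}.
  In our setting a server cannot cache versions that it has not received.
  We supply the missing entries with syndromes, as in source coding with side information~\cite{Wyner74}.

  Let $g=\lceil v^{1/c}\rceil\geq2$ and $h=2^v$.
  Let $U$ be a set of size $gh$ whose elements are the $2^v$ profiles and some dummy labels.
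  A \emph{position} is a tuple $\omega=(A_2,\ldots,A_c)$ of $h$-element subsets of $U$.
  In this subsection, a packet has one symbol of $\F$ at each position.
  A profile $S$ \emph{covers} $\omega$ if $S\in A_2\cup\cdots\cup A_c$.
  Each profile covers at most a fraction $\frac{c-1}{g}$ of the positions.

  Fix distinct nonzero $\beta_1,\ldots,\beta_v\in\F$.
  Given a list of packets $w_1,\ldots,w_v$, we associate three linear functions of $(w_j)_{j\in S}$ with each profile $S$.
  \begin{itemize}
    \item The \emph{cache} of $S$ consists of the symbols $w_j(\omega)$ with $j\in S$ and $\omega$ covered by $S$.
    \item The \emph{broadcast} of $S$ has one symbol for each tuple $(D_2,\ldots,D_c)$ of $(h+1)$-element subsets of $U$, namely
    \begin{equation}\label{eq:broadcast}
      \sum_{T_2,\ldots,T_c} w_{\max(S\cap T_2\cap\cdots\cap T_c)}\bigl(D_2\setminus\{T_2\},\ldots,D_c\setminus\{T_c\}\bigr).
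    \end{equation}
    The sum is over all profiles $T_2\in D_2,\ldots,T_c\in D_c$ with $S\cap T_2\cap\cdots\cap T_c\neq\emptyset$.
    \item The \emph{first $r$ syndromes} of $S$ are the packets $\sum_{j\in S}\beta_j^{\,e}w_j$, for $0\leq e<r$.
  \end{itemize}
  Measured in packets, the cache has size at most $\frac{(c-1)v}{g}\leq(c-1)v^{1-1/c}$, and the broadcast has size
  \[
    \left(\binom{gh}{h+1}\Big/\binom{gh}{h}\right)^{c-1}=\left(\frac{(g-1)h}{h+1}\right)^{c-1}\leq v^{1-1/c}.
  \]
  Together they occupy at most $c\,v^{1-1/c}$ packets.

\begin{lemma}\label{lem:deliver}
  Let $S_1,\ldots,S_c$ be profiles with latest common version $i$, and let $r\geq\max_s|S_1\setminus S_s|$.
  Then $w_i$ is determined by the broadcast of $S_1$, the first $r$ syndromes of $S_1$, and the caches of $S_2,\ldots,S_c$.
\end{lemma}
\begin{proof}
  First, let $\omega$ be a position covered by $S_s$, for some $s\geq2$.
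  We claim that $w_j(\omega)$ is determined for every $j\in S_1$.
  For $j\in S_1\cap S_s$, it is in the cache of $S_s$.
  Subtracting these terms from the syndromes at position $\omega$ leaves
  \[
    \sum_{j\in S_1\setminus S_s}\beta_j^{\,e}\,w_j(\omega),\qquad 0\leq e<r.
  \]
  This is a Vandermonde system in at most $r$ unknowns, so it determines the remaining symbols.

  Now let $\omega=(A_2,\ldots,A_c)$ be any position.
  If $S_s\in A_s$ for some $s\geq 2$, then $w_i(\omega)$ is in the cache of $S_s$.
  Otherwise, each set $D_s=A_s\cup\{S_s\}$ has $h+1$ elements.
  Consider the symbol~\eqref{eq:broadcast} for $S=S_1$ and these sets.
  Its term with $(T_2,\ldots,T_c)=(S_2,\ldots,S_c)$ is $w_i(\omega)$.
  In any other term, $T_s\neq S_s$ for some $s$, and hence $S_s\in D_s\setminus\{T_s\}$.
  Such a term is a symbol of some $w_j$ with $j\in S_1$, at a position covered by $S_s$, so it is determined by the claim.
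  Subtracting all these terms leaves $w_i(\omega)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
  Let $\tau=\lceil v/\kappa\rceil$.
  For real $x\geq0$, define
  \[
    b(x)=
    \begin{cases}
      1 & \text{if } x\leq\tau,\\
      \tau/x & \text{if } \tau\leq x\leq c\tau,\\
      1/c & \text{if } x\geq c\tau,
    \end{cases}
    \qquad\qquad
    a(x)=\frac{1-b(x)}{c-1}.
  \]
  The function $a$ is nondecreasing, $a(0)=0$, and $a\leq\frac1c\leq b$ everywhere.
  Our shares are the values of $a$ and $b$ at $0,1,\ldots,v$.
  Call a server \emph{light} if its profile has at most $c\tau$ versions, and \emph{heavy} otherwise.
  Server $s$ with profile $S$ stores the following.
  \begin{enumerate}
    \item For each $\ell\in[k]$, it stores the cache and the broadcast of $S$ for the list formed by the $\ell$th uncoded packets of the versions.
    \item If it is light, it stores $W_j^{s,\ell}$ for all $j\in S$ and $\ell\leq k\,b(|S|)$.
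    \item If it is heavy, then for each $m\in[v]$ and each $\ell$ with $k\,a(m-1)<\ell\leq k\,a(m)$, it stores the first $v-m$ syndromes of $S$ for the list $W_1^{s,\ell},\ldots,W_v^{s,\ell}$.
  \end{enumerate}
  All of these are linear functions of $W_S$.

  \emph{Storage.}
  Item~1 has size at most $c\,v^{1-1/c}$.
  Item~2 has size $|S|\,b(|S|)\leq\tau$.
  If a heavy server exists, then $v>c\tau$, and item~3 has size
  \[
    \sum_{m=1}^{v}(v-m)\bigl(a(m)-a(m-1)\bigr)=\sum_{m=0}^{v-1}a(m)\leq\int_0^v a(x)\,dx .
  \]
  Since $v\leq\kappa\tau$, the integral satisfies
  \[
    \int_0^v a(x)\,dx=\frac{(c-1)\tau-\tau\ln c}{c-1}+\frac{v-c\tau}{c}=\frac vc-\frac{\tau\ln c}{c-1}\leq\tau .
  \]
  Only one of items~2 and~3 applies to a given server, and $\tau\leq\frac v\kappa+1$.
  This gives the stated cost.

  \emph{Decoding.}
  Consider $c$ servers with latest common version $i$, and let $m$ be the smallest size of their profiles.
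  For fixed $s$ and $\ell$, the coded packet $W_j^{s,\ell}$ is a linear combination of the uncoded packets of $W_j$, with coefficients that do not depend on $j$ or on the position.
  From item~1, the reader can therefore compute the cache and the broadcast of every contacted server for every list $W_1^{s,\ell},\ldots,W_v^{s,\ell}$.

  Let $s$ be a contacted heavy server, and let $\ell\leq k\,a(m)$.
  By item~3, this server holds at least $v-m$ syndromes for the list $W_1^{s,\ell},\ldots,W_v^{s,\ell}$.
  Every contacted server lacks at most $v-m$ versions.
  Hence Lemma~\ref{lem:deliver}, with the profile of $s$ as $S_1$, yields $W_i^{s,\ell}$.
  Each heavy server thus contributes $k\,a(m)$ coded packets of $W_i$.
  Each light server contributes at least $\frac kc\geq k\,a(m)$ by item~2.

  A server whose profile has size $m$ contributes $k\,b(m)$ packets.
  This is immediate if it is light, and if it is heavy then $a(m)=b(m)=\frac1c$.
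  Packets contributed by different servers have different indices $(s,\ell)$.
  In total, the reader has at least $k\bigl(b(m)+(c-1)a(m)\bigr)=k$ coded packets, and recovers $W_i$.
\end{proof}

\subsection{Updating the Storage}
  The second algorithm computes the content of a server from all the versions in its profile, and its packets have length doubly exponential in $v$.
  Working in blocks removes the need to keep all these versions, and makes the packet length independent of $v$.
  Call a code \emph{online} if $X_s(S\cup\{j\})$ is a function of $X_s(S)$ and $W_j$ whenever $j$ is later than every version in $S$.
  Such a code can be run by servers that receive their versions in increasing order.

\begin{proposition}\label{prop:online}
  Suppose that there is a code of cost $t$ for $u$ versions.
  Then for every $v$ there is an online code for $v$ versions, with the same message size, of cost at most $\frac{t}{u}\,v+u$.
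  If the given code is separate or linear, so is the new one.
\end{proposition}
\begin{proof}
  Divide $[v]$ into consecutive blocks of $u$ versions, the last of which may be shorter.
  In the block of its latest version, a server keeps all the versions it has received, uncoded.
  For each earlier block, it stores what the given code prescribes for the versions received from that block.
  There are fewer than $\frac vu$ earlier blocks, which gives the cost.
  When a version from a later block arrives, the server encodes its uncoded block and starts a new one, so the code is online.

  The latest common version of $c$ servers is also their latest common version within its own block.
  For that block, each of the servers holds either the prescribed content or the versions from which it is computed.
  The reader can therefore use the given decoder.
\end{proof}

  For each of our three classes, Proposition~\ref{prop:online} gives $\limsup_v\frac{\alpha(v)}{v}\leq\inf_u\frac{\alpha(u)}{u}$, and this infimum is positive by Proposition~\ref{prop:all}.
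  So the efficiencies exist, and they do not change if codes are required to be online.
  Propositions~\ref{prop:sep} and~\ref{prop:first} now give~\eqref{eq:sep}, Proposition~\ref{prop:all} gives~\eqref{eq:all}, and Proposition~\ref{prop:second} gives the first inequality in~\eqref{eq:lin}.

\section{Lower Bound for Linear Codes}
  It remains to prove the second inequality in~\eqref{eq:lin}, which shows that the logarithmic gain of the second algorithm has the right order among linear codes.
  We let $c-2$ servers receive everything, and apply Lemma~\ref{lem:two} to the two remaining servers on sets of versions of every size.
  The resulting bounds are added by a chain rule in random order, as in the area theorem for erasure channels~\cite{AKtB04}.

\begin{proposition}\label{prop:lin}
  Every linear code has storage cost at least $\frac{v}{c+4\ln c}$.
\end{proposition}
\begin{proof}
  Let $t$ be the cost.
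  Since $c+4\ln c>4$, we may assume that $v\geq4t$.
  Give servers $3,\ldots,c$ the profile $[v]$, and let $Z$ be their joint content (zero if $c=2$).
  Then $Z$ is a linear function of $W_{[v]}$, and $H(Z)\leq(c-2)t$.
  Let $K$ be the kernel of this function.

  First, we show that for every $P\subseteq[v]$,
  \begin{equation}\label{eq:box}
    \sum_{j\in P}H\bigl(W_j\mid Z,W_{P\setminus\{j\}}\bigr)\leq4t.
  \end{equation}
  For $j\in P$, let $K_j$ be the subspace of tuples $(w_1,\ldots,w_v)\in K$ that vanish on $P\setminus\{j\}$, and let $F_j$ be the projection of $K_j$ onto coordinate $j$.
  Given $Z$ and $W_{P\setminus\{j\}}$, the tuple $W_{[v]}$ is uniform on a coset of $K_j$, so $W_j$ is uniform on a coset of $F_j$.
  Hence, if $V_j$, $j\in P$, are independent and $V_j$ is uniform on $F_j$, the left side of~\eqref{eq:box} equals $\sum_{j\in P}H(V_j)$.

  Every value of $V_P$ extends to a tuple in $K$: for each $j\in P$, choose an element of $K_j$ whose $j$th coordinate is $V_j$, and add these elements.
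  Use this tuple as the values of the versions, and give servers $1$ and $2$ profiles $S,T\subseteq P$ with $S\cap T=\{i\}$.
  The latest version common to servers $1,\ldots,c$ is $i$, and servers $3,\ldots,c$ store zero whatever the value of $V_P$.
  So the contents of servers $1$ and $2$ determine $V_i$.
  These contents are functions of $V_S$ and $V_T$, respectively, and each has entropy at most $t$.
  Lemma~\ref{lem:two} now gives~\eqref{eq:box}.

  Next, let $j_1,\ldots,j_v$ be a uniformly random ordering of $[v]$, and put $P_m=\{j_1,\ldots,j_m\}$.
  Given $P_m$, the element $j_m$ is uniform in $P_m$.
  By~\eqref{eq:box},
  \[
    \E\, H\bigl(W_{j_m}\mid Z,W_{P_{m-1}}\bigr)\leq\min\left(1,\frac{4t}{m}\right).
  \]
  The chain rule gives
  \begin{align*}
    v-(c-2)t&\leq H(W_{[v]}\mid Z)\leq\sum_{m=1}^v\min\left(1,\frac{4t}{m}\right)\\
            &\leq\int_0^v\min\left(1,\frac{4t}{x}\right)dx=4t+4t\ln\frac{v}{4t}.
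  \end{align*}
  By Proposition~\ref{prop:all}, $\frac vt\leq c+2\sqrt{c-1}\leq2c$.
  Using this inside the logarithm, we get
  \[
    \frac vt\leq c+2+4\ln\frac c2\leq c+4\ln c. \qedhere
  \]
\end{proof}

\section{Conclusion}
  When the reader must return exactly the latest common version, the optimal storage cost lies between $\frac{v}{c+2\sqrt{c-1}}$ and $\frac vc$ for every $v$.
  In the extended problem it never exceeds one, so the two problems differ by an unbounded factor.
  As $v\to\infty$ with $c$ fixed, separate codes can handle exactly $c+\frac{c}{c-1}$ versions per unit of storage, and this is optimal among all codes if and only if $c=2$.
  Linear codes can handle $c+\Theta(\log c)$.
  We have not determined the exact efficiency of linear or general codes for any $c\geq3$.
  We also do not know whether nonlinear codes can raise the logarithmic term towards the $2\sqrt{c-1}$ allowed by Proposition~\ref{prop:all}.

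\end{document}
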